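\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{mathtools}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\surv}{\mathsf{surv}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\shift}{\mathsf{s}}
\newcommand{\rev}[1]{#1^{\mathsf{R}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\correct}{\textsf{`correct'}}
\newcommand{\toolow}{\textsf{`too-low'}}
\newcommand{\toohigh}{\textsf{`too-high'}}
\newcommand{\lsharp}{\ensuremath{L^{\#}}}

\title{How Much Must an Adversarial Teacher Remember? States versus Rounds in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A lower bound for active learning is typically witnessed by one adversarial
teacher that keeps every learner busy. In Wi{\ss}mann's coalgebraic account of
learning games, this teacher is itself an automaton, and a teacher with a
single state is too weak to witness a lower bound for number guessing. For how
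many rounds can a teacher with $t$ states hold out?

For number guessing, and for learning $n$-state DFAs with hypotheses of
arbitrary size, we show that the answer is exactly $\floor{\log_2(t+1)}$, once
the range of numbers, respectively $n$, is large enough. Our main result
concerns hypotheses with at most $n$ states, as used by $L^*$ and $L^{\#}$. For
$k$ input symbols with $2\le k\le n^{O(1)}$, the answer is then
\[
  \Theta\Big(\min\Big\{k\cdot n^2,\ n^2+\frac{n\cdot\log t}{\log n}\Big\}\Big).
\]
So a stateless teacher already lasts quadratically long, and beyond that, each
bit of memory is worth $\Theta(n/\log n)$ rounds until the order $k\cdot n^2$
of the $L^{\#}$ bound is reached. The optimal teacher stores far fewer bits than
it gives answers, and yet stays consistent against learners that know its
program and its state. The same bounds hold for Mealy machines with two
outputs, whether queries return the last output or the entire output word.
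\end{abstract}

\maketitle

\section{Introduction}

Angluin~\cite{Angluin87} cast the inference of a deterministic finite automaton
(DFA) as a dialogue with a teacher. The learner has two moves:
\begin{enumerate}
\item In a \emph{membership query}, it names a word and is told whether the
  hidden DFA accepts it.
\item In an \emph{equivalence query}, it submits a hypothesis DFA. The teacher
  either accepts the hypothesis or names a word on which it errs.
\end{enumerate}
Wi{\ss}mann~\cite{Wissmann26} has recently formalized such games in Agda. Among
other things, he verifies that the \lsharp{} algorithm~\cite{VGRW22} learns a
Mealy machine with $n$ states and $k$ inputs within
\begin{equation}\label{eqLsharp}
  (k+1)\cdot n\cdot(n+1)+(n+1)\cdot\lceil\log_2 m\rceil+1
\end{equation}
queries, if counterexamples have length at most $m$.

In his framework, a teacher need not own a hidden automaton. It is just a
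machine with a state set $T$ that turns queries into answers. A lower bound is
a single teacher whose first $r$ answers to \emph{every} learner fit some
admissible secret. We then say that the teacher \emph{survives} $r$ rounds.
Since every learner includes those tailored to this very teacher, the state set
matters. Indeed, a stateless teacher in the number guessing game is beaten
within two rounds, unless it calls every guess too
low~\cite[Sec.~4]{Wissmann26}. The usual adversaries sit at the other extreme
and keep a record of what they have said.

We determine how far the two-round result extends to more states and to
automata learning, and thereby how large the witness of a lower bound has to be:
\begin{enumerate}
\item In number guessing on a finite range, and in learning $n$-state DFAs with
  hypotheses of any size, surviving $r\ge1$ rounds takes $2^r-1$ states. This
  is exact if the range has at least $2^r$ elements, respectively if
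  $n\ge r+2$ (Theorems~\ref{thmNumber} and~\ref{thmArbitrary}).
\item Our main Theorem~\ref{thmMain} treats \emph{proper} learning, in which
  hypotheses have at most $n$ states. For $2\le k\le n^{O(1)}$, the best teacher
  with $t$ states survives
  \[
    \Theta\big(\min\{k n^2,\ n^2+n\log t/\log n\}\big)
  \]
  rounds. The proof has three parts:
  \begin{enumerate}
  \item a learner that beats any given $t$-state teacher within this bound;
  \item a stateless teacher that survives about $n^2/4$ rounds;
  \item a teacher that periodically erases its record of past queries, and so
    spends only $O(\log n)$ bits for every $n$ rounds.
  \end{enumerate}
\item The trade-off is robust. It holds for Mealy machines with two outputs, in
  both query versions of~\cite{Wissmann26} (Corollary~\ref{corMealy}). From
  $n^{2+\varepsilon}$ rounds on, it holds for hypotheses of any fixed polynomial
  size (Corollary~\ref{corPoly}). Against randomized learners, private coins
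  gain the teacher at most a constant factor (Proposition~\ref{propRandom}).
\end{enumerate}
The proofs are given in full on paper; they have not been machine-checked.

\section{Key Ideas \& Number Guessing}\label{secNumber}

We start with the running example of~\cite{Wissmann26}. The secret is one of
$1,\dots,N$, and each guess is answered by \correct, \toohigh, or \toolow. The
range has to be finite here, as the teacher could otherwise say \toolow{}
forever. A teacher survives $r$ rounds if, on every sequence of $r$ guesses, it
never says \correct{} and some number in the range fits all its answers.

\begin{quote}\itshape
How long can a teacher avoid contradicting itself if it has only $t$ states in
which to remember what it has said?
\end{quote}

All logarithms in this paper are binary.

\begin{example}[Dyadic teacher]\label{exDyadic}
Let $r\ge 1$ and $N\ge 2^r$. As states, take the $2^r-1$ intervals with at least
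two elements that arise from $[1,2^r]$ by repeated halving, starting in
$[1,2^r]$. Let the current interval have the lower half $I_0$ and the upper half
$I_1$. A guess $q\le\max I_0$ is called \toolow{} and the teacher moves to
$I_1$. Any other guess is called \toohigh{} and the teacher moves to $I_0$. In
round $r$, the chosen half is a single number that fits all answers, and the
successor state is irrelevant. So this teacher survives $r$ rounds.
\end{example}

Not one of these states can be saved:

\begin{theorem}\label{thmNumber}
In number guessing on $\{1,\dots,N\}$, the largest number of rounds survived by
a teacher with at most $t$ states is $\min\{\floor{\log N},\floor{\log(t+1)}\}$.
\end{theorem}
\begin{proof}
Example~\ref{exDyadic} attains this number. Conversely, let a teacher survive
$r$ rounds. The \emph{cut} of a state is the largest guess that it calls
\toolow, if there is one. We show by induction on $j\le r$: if a history of
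$r-j$ rounds leaves the interval $[x,y]$ of possible secrets, then at least
$2^j-1$ numbers in $[x,y-1]$ are cuts of states.

This is trivial for $j=0$. For $j>0$, the teacher survives another round. So the
current state calls all guesses $\le x$ too low and all guesses $\ge y$ too
high. It thus has a cut $q\in[x,y-1]$, and it calls $q+1$ too high. Guessing $q$
leaves $[q+1,y]$, and guessing $q+1$ leaves $[x,q]$. By induction, each of
$[q+1,y-1]$ and $[x,q-1]$ contains $2^{j-1}-1$ cuts, and $q$ is one more.

For $j=r$ we obtain $2^r-1\le N-1$ and, as no state has two cuts, $2^r-1\le t$.
\end{proof}

Two ideas lead from here to automata learning. First, every state of a teacher
defines a language, namely the words that it would declare accepted. The
learner may repeat any earlier question, so the language of the current state
must agree with everything said so far. Hence the learner only has to rule out
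$t$ languages. If it may submit their majority vote as a hypothesis, this takes
about $\log t$ rounds.

Second, the teacher can defend itself if hypotheses are small, by answering
according to a language that no small DFA accepts. It then has to make sure
that the answers actually given can still be completed to a small DFA. The
difficulty is to do so without storing them. Our teacher will keep moving on to
parts of the automaton that provably no earlier query has reached.

\section{Games, Teachers, and Survival}

Fix an alphabet $A$ of size $k\ge2$ with two distinct letters $a,b$. We regard a
language as a map $A^*\to 2=\{0,1\}$, and write $H(w)$ for the verdict of a
(complete) DFA $H$ on $w$. The following is the DFA game of~\cite{Wissmann26},
with size bounds made explicit.

\begin{definition}
Let $n\le h\le\infty$, and let $\mathsf{DFA}_h$ be the set of DFAs with at most
$h$ states. In the \emph{$(n,h)$-game}, the \emph{concepts} are the elements of
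$\mathsf{DFA}_n$. A \emph{teacher} is a set $T$ with an initial state and maps
\[
  \mathsf{MQ}\colon T\times A^*\to 2\times T,
  \qquad
  \mathsf{EQ}\colon T\times\mathsf{DFA}_h\to 1+A^*\times T,
\]
where the summand $1$ stands for accepting the hypothesis. The $(n,n)$-game is
called \emph{proper}.
\end{definition}

Every answer other than acceptance asserts a \emph{fact} in $A^*\times2$. The
answer $o$ to the membership query $w$ asserts $(w,o)$, and the counterexample
$w$ to $H$ asserts $(w,1-H(w))$. A language $L$ \emph{satisfies} $(w,o)$ if
$L(w)=o$. A concept is \emph{still possible} if no hypothesis has been accepted
and the concept satisfies all facts asserted so far.

\begin{definition}
A teacher \emph{survives $r$ rounds} if, for every learner, some concept is
still possible after $r$ rounds. We write $\surv_{n,h}(t)$ for the largest
number of rounds that a teacher with $|T|\le t$ survives in the $(n,h)$-game.
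\end{definition}

\begin{remark}
Neither player is limited in computation within a round; $T$ measures only what
the teacher carries from one round to the next. As the teacher is
deterministic, quantifying over all learners is the same as quantifying over
all sequences of $r$ queries. To bound $\surv$ from above, we may therefore let
the learner know the teacher and its current state.
\end{remark}

\begin{example}[Lack of counterexamples]
If equivalence queries are answered by a bare `no', no memory is needed for an
exponential lower bound. The teacher that denies every query refutes, per
round, at most one of the $n$-state languages $\{w\}$ with $w\in A^{n-2}$. So it
survives $k^{n-2}-1$ rounds; this is Angluin's singleton
argument~\cite{Angluin88}. It is the obligation to produce counterexamples that
makes memory necessary below.
\end{example}

\section{Case Study: Hypotheses of Arbitrary Size}

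Without a bound on hypotheses, automata learning behaves exactly like number
guessing.

\begin{theorem}\label{thmArbitrary}
We have $\surv_{n,\infty}(t)\le\floor{\log(t+1)}$, with equality if
$n\ge\floor{\log(t+1)}+2$.
\end{theorem}
\begin{proof}
Write $w\equiv w'$ if every concept gives the same verdict on $w$ and $w'$. This
relation has finitely many classes, all regular. Choose a representative for
each, and let $f_s(w)$ be the answer of state $s$ to the membership query for
the representative of $w$. Two facts $(w,o)$ and $(w',o')$ \emph{clash} if
$w\equiv w'$ and $o\ne o'$. Call a state \emph{safe} if none of its answers, to
any query, clashes with a fact asserted so far. The set $\Sigma$ of safe states
is initially $T$ and can only shrink.

Suppose that the teacher survives one more round. Then its current state $s$ is
safe. We claim that some query leaves at most $(|\Sigma|-1)/2$ safe states. Let
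$H$ be the pointwise majority of the $f_{s'}$ for $s'\in\Sigma$, with ties
decided by $f_s$. It is a union of $\equiv$-classes, and so a legal hypothesis.
Let $w$ be the counterexample that $s$ would return to $H$.
\begin{enumerate}
\item If $f_s(w)\ne H(w)$, then the majority on $w$ is strict. After the
  equivalence query, only states of the minority can be safe.
\item If $f_s(w)=H(w)$, then $s$ gives clashing answers to the equivalence query
  $H$ and to the membership query for the representative of $w$. Either query
  makes $s$ unsafe, and any other state stays safe after at most one of them.
  So one of the two queries is as claimed.
\end{enumerate}
Thus the learner can halve $|\Sigma|+1$ in every round. If the teacher survives
$r\ge1$ rounds, then $\Sigma\neq\emptyset$ after $r-1$ rounds, whence
$t+1\ge2^r$.

For the converse, let $n\ge r+2$. For $y\in\{a,b\}^r$, let $L_y$ consist of the
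words that have a prefix $y_1\cdots y_{i-1}a$ for some $i$ with $y_i=b$. It is
accepted by a path of $r$ states and two sinks. In the lexicographic order of
the $y$, these languages form a strictly increasing chain, which we renumber
$L_1\subsetneq\dots\subsetneq L_{2^r}$. Now reuse the states of
Example~\ref{exDyadic}. For a membership query $w$, the value $L_d(w)$ is
constant for $d$ in one of the halves $I_0,I_1$. The teacher returns this value
and moves to that half. For a hypothesis $H$, it returns some
$w\in L_{\min I_1}\setminus L_{\max I_0}$ and moves to the half on which
$L_d(w)\ne H(w)$.
\end{proof}

\section{Case Study: Proper Automata Learning}

Algorithms such as $L^*$ and \lsharp{} build their hypotheses from states that
they have already told apart. As long as an $n$-state concept is still
possible, they therefore play the proper game. Here the teacher is much
stronger:

\begin{theorem}[Main theorem]\label{thmMain}
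For all $n\ge128$, $k\ge2$, and $t\ge1$,
\[
  \frac1{2000}\Big(n^2+n\cdot\min\Big\{kn,\frac{\log t}{\log(kn)}\Big\}\Big)
  \le\surv_{n,n}(t)\le
  n^2+3n+2n\cdot\min\Big\{kn,\frac{\log t}{\log(2n)}\Big\}.
\]
In particular, if $k\le n^c$ for a constant $c$, then
$\surv_{n,n}(t)=\Theta(\min\{kn^2,\ n^2+n\log t/\log n\})$.
\end{theorem}

We prove the upper bound in Section~\ref{secUpper} and the lower bound in
Sections~\ref{secStateless} and~\ref{secForget}.

\subsection{Exposing a Teacher}\label{secUpper}

When the majority language is too large to be submitted, the learner asks for
evidence of its size. A complete proof that a language needs more than $n$
states can take quadratically many words. However, the learner can keep the
evidence collected so far when the majority changes, so that each attempt costs
only $2n$ queries. It orders these queries greedily, following Moshkov and
Heged\H{u}s~\cite{Moshkov83,Hegedus95}.

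\begin{lemma}\label{lemCandidates}
Let $n\ge2$, and let $F$ be a finite non-empty set of languages, not necessarily
regular. There is a proper learner such that, against every teacher, after at
most
\[
  B(F):=n^2+3n+\frac{2n}{\log(2n)}\cdot\log|F|
\]
rounds no concept is still possible or no member of $F$ satisfies all asserted
facts.
\end{lemma}
\begin{proof}
Words $u,v$ are \emph{apart} if facts $(uz,o)$ and $(vz,1-o)$ have been asserted
for some $z$ and $o$. The learner maintains a \emph{basis} $S$ of pairwise apart
words, initially $\{\varepsilon\}$, and the set $F'$ of those members of $F$
that satisfy all facts. It stops once a hypothesis is accepted, $|S|=n+1$, or
$F'=\emptyset$. In the first two cases no concept is still possible.

The learner works in phases. At the start of a phase it fixes a pointwise
majority $G$ of $F'$.
\begin{enumerate}
\item If $G$ has a DFA with at most $n$ states, the phase consists of submitting
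  this DFA.
\item Otherwise $G$ has more than $n\ge|S|$ Nerode classes. Pick a word $u$
  whose class contains no word of $S$, and for each $v\in S$ a suffix $z_v$ with
  $G(uz_v)\ne G(vz_v)$. Ask membership queries for the at most $2|S|$ words
  $uz_v$ and $vz_v$. Among those not yet asked in this phase, always choose one
  on which the most members of the current $F'$ differ from $G$. End the phase
  at the first answer that differs from $G$. If there is none, then $u$ is apart
  from all of $S$ and is added to $S$.
\end{enumerate}
The phases that enlarge $S$ take at most $\sum_{i=1}^n2i=n^2+n$ rounds in total.

Now consider a phase whose $j$-th round asserts a fact about a word $w$ that
contradicts $G$, where $1\le j\le2n$. Let $N$ and $N'$ be the sizes of $F'$
before and after the phase. All $N'$ remaining languages differ from $G$ on $w$,
so $N\ge2N'$. Moreover, $w$ was available in each of the $j-1$ earlier rounds.
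By the greedy choice, each of these rounds removed at least $N'$ languages. Thus
$N\ge\max\{2,j\}\cdot N'$. Since $j/\log\max\{2,j\}\le 2n/\log(2n)$, we obtain
\[
  j\le\frac{2n}{\log(2n)}\cdot(\log N-\log N')\qquad\text{if }N'>0.
\]
These bounds add up to at most $2n\log|F|/\log(2n)$. Only the last phase may be
unaccounted for, and it takes at most $2n$ rounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmMain}]
Let $f_s(w)$ be the answer of state $s$ to the membership query $w$, and apply
Lemma~\ref{lemCandidates} to $F=\{f_s\mid s\in T\}$. If a concept is still
possible afterwards, then the language $f_s$ of the current state violates an
asserted fact $(w,o)$. The membership query $w$ now produces the opposite fact.
Hence the teacher survives at most $B(F)$ rounds, where $|F|\le t$.

For the other term of the minimum, let $F$ be the set of languages of all
concepts. Then $|F|\le2^nn^{kn}\le(2n)^{kn}$.
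\end{proof}

\subsection{A Stateless Teacher}\label{secStateless}

The term $n^2$ in the upper bound does not depend on $t$, and it is really
needed. The teacher answers according to a language that has just one state too
many, and that can be repaired in quadratically many unrelated ways.

\begin{proposition}\label{propStateless}
For $n\ge5$, we have $\surv_{n,n}(1)\ge\floor{(n-3)^2/4}-1$.
\end{proposition}
\begin{proof}
Let $\alpha=\floor{(n-3)/2}$, $\beta=n-2-\alpha$, and $w=a^\alpha b^\beta a$.
The minimal DFA for $\{w\}$ has one state per prefix of $w$ and a sink, so it
has $n+1$ states. The teacher answers membership queries according to $\{w\}$.
Every legal hypothesis differs from $\{w\}$, and the teacher returns a shortest
word on which it does.

For $0\le i<\alpha$ and $1\le j<\beta$, merge the states of the prefixes $a^i$
and $a^\alpha b^j$, keeping the $a$-transition of the first and the
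$b$-transition of the second. The result is an $n$-state DFA for
\[
  L_{ij}=a^i\,(a^{\alpha-i}b^j)^*\,b^{\beta-j}a .
\]
One iteration of the star yields $w$. Zero iterations yield $a^ib^{\beta-j}a$,
and two or more yield a word that starts with $a^\alpha b^ja^{\alpha-i}b$. So
every word of $L_{ij}$ other than $w$ determines $(i,j)$. Consequently each
answer refutes at most one of the $\alpha(\beta-1)=\floor{(n-3)^2/4}$ languages
$L_{ij}$.
\end{proof}

\subsection{A Forgetful Teacher}\label{secForget}

We come to the main construction.

\begin{proposition}\label{propForget}
Let $n\ge128$ and let $\kappa$ be an integer with $16\le\kappa\le k-3$. In the
proper game, some teacher with at most $(\kappa n)^{\kappa n}$ states survives
at least $\kappa n^2/1440$ rounds. Its counterexamples have length at most $n$.
\end{proposition}

The concepts will assign \emph{values} to certain words, called \emph{names},
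and will test two values for equality up to a shift. The teacher can confirm
that a name has the same value as itself without choosing this value. While
many values are undecided, its answers follow a language with too many states,
so an equivalence query does no more harm than a membership query. It takes
$\Omega(n)$ queries to force the choice of one value, and $O(\log n)$ bits to
store it.

The teacher cannot afford to store the queries about all undecided names. It
therefore plays in \emph{epochs}, each with a few names of its own. The names of
later epochs lie behind a \emph{key}, which is chosen at the end of the current
epoch so as to avoid all its queries.

\paragraph{Parameters}
Choose $K\subseteq A$ of size $\kappa$ and three further letters $\#$, $\shift$,
$\$$. Let $D$ be least with $\kappa^D\ge\kappa n^2$. Then
\begin{equation}\label{eqD}
  \kappa^D<(\kappa n)^2\qquad\text{and}\qquad D<2+\tfrac12\log n\le n/16 .
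\end{equation}
Keys will have length $D$. The other parameters are:
\[
\begin{array}{l@{\qquad}l}
  E=\floor{n/(16D)} & \text{the number of epochs,}\\
  V=D\kappa & \text{the number of names per epoch,}\\
  \Lambda=\floor{n/8} & \text{the number of constraints that force a value,}\\
  \ell=\floor{V\Lambda/4} & \text{the number of rounds per epoch,}\\
  g=\floor{2n/V}+1 & \text{the order of the shift.}
\end{array}
\]
We have $E\ge n/(32D)$ and $\Lambda\ge n/9$, and hence
\begin{equation}\label{eqRounds}
  Vn/45\le\ell\le Vn/32\qquad\text{and}\qquad E\ell\ge\kappa n^2/1440 .
\end{equation}
The set of values is $P=\Z_g\times\{1,\dots,\floor{n/(2g)}\}$. Since $g\le n/4$,
we have $n/4\le|P|\le n/2$. For $v\in P$, let $v+j$ be the result of adding $j$
to the first component. Note that $v+j=v$ if and only if $g$ divides $j$.
Finally, fix a set $U\subseteq K^D$ of $2\ell+1$ keys, which is possible because
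$2\ell+1\le\kappa n^2$.

\paragraph{The concepts}
Given keys $u_1,\dots,u_{E-1}\in U$, the \emph{names of epoch $e$} are the $V$
words
\[
  u_1\cdots u_{e-1}\,\#^i\,d\qquad(1\le i\le D,\ d\in K).
\]
A partial map $\val$ from names to $P$ is \emph{admissible} if distinct names
with the same last letter never have the same value. A word is
\emph{well-formed} if it has the shape
\[
  x\,\shift^j\,\rev y\,\$\qquad\text{with }x,y\in K^*\#\#^*K\text{ and }j\in\N,
\]
where $\rev y$ is the reversal of $y$. This decomposition is unique, and it does
not refer to the keys.

\begin{lemma}\label{lemConcept}
For all keys and every admissible total map $\val$, the language
\[
  L=\{x\,\shift^j\,\rev y\,\$\mid x,y\text{ are names and }\val(x)+j=\val(y)\}
\]
is accepted by a DFA with at most $n$ states.
\end{lemma}
\begin{proof}
Let $Z$ be the set of proper prefixes of names. It contains no name, and
$|Z|=(E-1)D+1+ED\le2ED$. The states are the elements of $Z$ and of $P$, a copy
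$\bar z$ of each $z\in Z$, an accepting state, and a sink. The initial state is
$\varepsilon\in Z$. For $z\in Z$ and $d\in A$, there are the transitions
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
  z\xrightarrow{d}zd, & \overline{zd}\xrightarrow{d}\bar z
    & \text{if }zd\in Z,\\
  z\xrightarrow{d}\val(zd), & \val(zd)\xrightarrow{d}\bar z
    & \text{if }zd\text{ is a name.}
\end{array}
\]
Moreover, $\shift$ leads from $v\in P$ to $v+1$, and $\$$ leads from
$\bar\varepsilon$ to the accepting state. All other transitions lead to the
sink. Admissibility makes the transitions out of $P$ deterministic. The state
$\bar z$ accepts only $\rev z\$$, so the DFA accepts $L$. It has at most
$4ED+|P|+2\le3n/4+2\le n$ states.
\end{proof}

\paragraph{The teacher's state}
During epoch $e$, the teacher stores:
\begin{enumerate}
\item the number of the current round and the keys $u_1,\dots,u_{e-1}$;
\item an admissible partial map $\val$ on the names of epochs $1,\dots,e$,
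  defined on all names of earlier epochs. These names are \emph{fixed} if they
  have a value, and \emph{open} otherwise;
\item a set $\Gamma$ of at most $\ell$ \emph{constraints} of the form
  $\val(x)\ne v$ or $\val(x)+j\ne\val(y)$, where $x\ne y$ are names of epoch $e$,
  $v\in P$, and $j\in\Z_g$;
\item a set of \emph{marked} keys in $U$.
\end{enumerate}
At the start of an epoch, its names are open, $\Gamma$ is empty, and no key is
marked. The state determines a language $f$ as follows:
\begin{itemize}
\item[(F1)] If $w$ is not well-formed, then $f(w)=0$.
\end{itemize}
For $w=x\,\shift^j\,\rev y\,\$$, the first applicable case counts:
\begin{itemize}
\item[(F2)] If $x$ or $y$ is not a name of the epochs $1,\dots,e$, then
  $f(w)=0$.
\item[(F3)] If $x$ and $y$ are fixed, then $f(w)=1$ iff $\val(x)+j=\val(y)$.
\item[(F4)] If $x=y$, then $f(w)=1$ iff $g$ divides $j$.
\item[(F5)] Otherwise, $f(w)=0$.
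\end{itemize}

\paragraph{One round}
On a membership query $w$, the teacher returns $f(w)$. On an equivalence query
$H$, it returns a shortest word $w$ with $H(w)\ne f(w)$. Either way it asserts
$(w,f(w))$. It then updates its state:
\begin{itemize}
\item[(U1)] If $w=x\,\shift^j\,\rev y\,\$$ is well-formed, mark each $u\in U$
  such that $u_1\cdots u_{e-1}u$ is a prefix of $x$ or of $y$.
\item[(U2)] In case (F5), add $\val(x)+j\ne\val(y)$ to $\Gamma$. If one of the
  two names is fixed, first substitute its value, which gives a constraint of
  the first form on the open name.
\item[(U3)] Fix, one after the other, the open names that occur in $\Lambda$
  constraints of $\Gamma$.
\item[(U4)] If this was the $\ell$-th round of the epoch, fix all remaining open
  names, one after the other. Let $u_e$ be an unmarked key. Erase $\Gamma$ and
  all marks, and start the next epoch.
\end{itemize}
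To \emph{fix} $x$ means to choose $\val(x)$ such that $\val$ stays admissible
and all constraints in which $x$ is the only open name hold. All choices are
made by some fixed rule. The state after round $E\ell$ is irrelevant and may be
taken to be the initial one.

\begin{lemma}\label{lemDefined}
In each of the first $E\ell$ rounds, all these choices are possible, and a
counterexample of length at most $n$ exists for every legal hypothesis.
\end{lemma}
\begin{proof}
A round adds at most one constraint. By (U3), a name therefore occurs in at most
$\Lambda$ constraints when it is fixed, and each of them excludes at most one
value. At most $ED$ names share a last letter, so admissibility excludes at most
$ED$ further values. As $\Lambda+ED\le3n/16<|P|$, a value remains. A round marks
at most two keys, so one of the $2\ell+1$ keys is unmarked in (U4).

Each constraint mentions at most two names. Hence (U3) fixes at most
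$2\ell/\Lambda\le V/2$ names per epoch, and at least $V/2$ names are open
whenever a query arrives. There are thus at least $gV/2>n$ words $x\,\shift^j$
with $x$ open and $0\le j<g$. In a hypothesis $H$, two of them, say
$x\,\shift^j$ and $x'\shift^{j'}$, reach the same state. But (F4) and (F5) give
\[
  f(x\,\shift^j\cdot\shift^{g-j}\rev x\$)=1
  \qquad\text{and}\qquad
  f(x'\shift^{j'}\cdot\shift^{g-j}\rev x\$)=0 .
\]
So $H$ differs from $f$ on one of these two words. Their length is at most
$2(ED+1)+2g\le n$.
\end{proof}

The next lemma shows that nothing of importance is erased in (U4).

\begin{lemma}\label{lemSurvive}
The teacher survives $E\ell$ rounds.
\end{lemma}
\begin{proof}
The teacher never accepts. Any $E\ell$ queries lead to keys and to an admissible
total map $\val$, and so to a concept with language $L$ by
Lemma~\ref{lemConcept}. We check that $L$ satisfies each fact $(w,f(w))$,
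according to the case that applied when it was asserted, say in epoch $e$.
\begin{itemize}
\item[(F1)] $L$ contains only well-formed words.
\item[(F2)] Say $x$ is not a name of the epochs $1,\dots,e$; the case of $y$ is
  the same. If $x$ were a name of a later epoch, it would start with
  $u_1\cdots u_e$. Then (U1) would have marked $u_e$, contrary to its choice. So
  $x$ is not a name at all, and $w\notin L$.
\item[(F3)] Values are never changed.
\item[(F4)] Whatever $\val(x)$ turns out to be, $\val(x)+j=\val(x)$ holds iff
  $g$ divides $j$.
\item[(F5)] The constraint from (U2) stays in $\Gamma$ until all names of the
  epoch are fixed. It is enforced when the last of its names is fixed, so
  $w\notin L$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propForget}]
By \eqref{eqRounds} and Lemmas~\ref{lemDefined} and~\ref{lemSurvive}, it remains
to count the states. Since $V\le\kappa n/16$ and $\kappa\ge16$, the number of
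possible constraints in an epoch is at most
\[
  V|P|+V^2g\le V(3n+V)\le Vn\kappa/4\le12\kappa\ell .
\]
(This is the reason for taking $g$ no larger than Lemma~\ref{lemDefined}
requires.) A set of size $M\ge\ell$ has at most $(3M/\ell)^\ell$ subsets of size
at most $\ell$. So there are at most $(36\kappa)^\ell\le\kappa^{3\ell}$ choices
for $\Gamma$, and $2^{2\ell+1}\le\kappa^\ell$ choices for the marks. By
\eqref{eqD} and \eqref{eqRounds}, their product is at most
\[
  \kappa^{4\ell}\le(\kappa^D)^{\kappa n/8}\le(\kappa n)^{\kappa n/4}.
\]
There are at most $E\ell\le\kappa n^2$ round numbers. For each, there are at
most $\kappa^{ED}\le\kappa^{n/16}$ choices of keys and at most
$(|P|+1)^{EV}\le n^{\kappa n/16}$ maps $\val$. Each of these three factors is at
most $(\kappa n)^{\kappa n/4}$ as well.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmMain}]
Put $\mu=\min\{k,\ \log t/(n\log(kn))\}$. We need a teacher that survives
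$(1+\mu)n^2/2000$ rounds. If $\mu<20$, the stateless teacher of
Proposition~\ref{propStateless} will do, since it survives at least $n^2/5$
rounds. Otherwise let $\kappa=\floor\mu-3\ge4\mu/5$. Then $16\le\kappa\le k-3$
and $(\kappa n)^{\kappa n}\le(kn)^{\mu n}\le t$. Proposition~\ref{propForget}
yields at least $\mu n^2/1800\ge(1+\mu)n^2/2000$ rounds.
\end{proof}

\subsection{Size of Hypotheses}

The stateless teacher is helpless if hypotheses may have $n+1$ states. The
forgetful teacher does not depend on such a sharp limit.

\begin{proposition}\label{propPoly}
For every integer $c\ge1$ there is a constant $C$ such that for $n\ge C$ and
$16\le\kappa\le k-4$, some teacher with
$\log|T|\le C\kappa n\log^2(\kappa n)/\log\kappa$ survives at least
$\kappa n^2/C$ rounds of the $(n,n^c)$-game.
\end{proposition}
\begin{proof}
We replace the shifts by a larger family of permutations. Let $P=\mathbb F_p$
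for a prime $p\equiv2\pmod3$ with $n/4\le(2c+1)p\le n/2$. Such a prime exists
for large $n$ by the prime number theorem for arithmetic progressions, and
cubing permutes $P$. With one more letter $\star$, the middle part $\shift^j$ of
a well-formed word becomes
\[
  z=\shift^{j_0}\star\shift^{j_1}\star\cdots\star\shift^{j_{2c}} .
\]
Read from left to right, $z$ defines a permutation $\varphi_z$ of $P$: the
letter $\shift$ adds $1$, the first $c$ stars cube, and the last $c$ stars take
cube roots. The concept accepts $xz\rev y\$$ iff $x,y$ are names with
$\varphi_z(\val(x))=\val(y)$. We need two properties.
\begin{enumerate}
\item \emph{$\varphi_z$ is the identity or has at most $3^c$ fixed points.} Let
  $Q_1$ be the map of the part of $z$ up to $\shift^{j_c}$, and $Q_2$ the inverse
  of the map of the rest. Both are polynomials of degree $3^c$, and the fixed
  points are the roots of $Q_1-Q_2$.
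\item \emph{The $p^{c+1}$ tuples $(j_0,\dots,j_c)$ of residues give distinct
  maps $Q_1$.} Suppose $R^3+j=R'^3+j'$ for monic polynomials $R,R'$ of the same
  positive degree. Then $(R-R')(R^2+RR'+R'^2)$ is constant. The second factor
  has leading coefficient $3\neq0$ and positive degree, so $R=R'$ and $j=j'$. By
  induction the polynomials $Q_1$ are distinct, and for $p>3^c$ so are their
  maps.
\end{enumerate}
Keep $D$ and $V$, and put $E=\floor{p/(4D)}$, $\Lambda=\floor{p/(2\cdot3^c)}$,
and $\ell=\floor{V\Lambda/4}$. Replace $\val(x)+j$ by $\varphi_z(\val(x))$
throughout. In case (F4), the answer is now $1$ if $\varphi_z$ is the identity.
Otherwise it is $0$, and (U2) records $\varphi_z(\val(x))\ne\val(x)$.

In Lemma~\ref{lemConcept}, we use $2c+1$ copies of $P$ linked by $\star$, so the
DFA has at most $4ED+(2c+1)p+2\le n$ states. In Lemma~\ref{lemDefined}, at most
$3^c\Lambda+ED<p$ values are excluded by~(1), and some name $x$ is open whenever
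a query arrives. Consider the $p^{c+1}>n^c$ words
$x\,\shift^{j_0}\star\cdots\star\shift^{j_c}$ with $0\le j_i<p$. By~(2), the
language $f$ accepts the continuation
$\shift^{p-j_c}\star\cdots\star\shift^{p-j_0}\rev x\$$ after exactly one of
them. So every legal hypothesis differs from $f$. In Lemma~\ref{lemSurvive}, the
new constraints are treated like those of (F5).

The teacher thus survives $E\ell=\Omega(\kappa n^2)$ rounds. A constraint is
given by at most two names of the epoch and $2c+1$ residues, so $\Gamma$ takes
$O(\ell\log(\kappa n))=O(D\kappa n\log(\kappa n))$ bits. The rest of the state
takes $O(\kappa n\log(\kappa n))$ bits as before. Finally,
$D\le2\log(\kappa n)/\log\kappa$ by~\eqref{eqD}.
\end{proof}

\begin{corollary}\label{corPoly}
Fix an integer $c\ge1$ and $\varepsilon>0$. There is $\gamma>0$ such that for
large $n$, all $k\le n^c$, and all $r$ with
$n^{2+\varepsilon}\le r\le\gamma kn^2$, the smallest teacher that survives $r$
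rounds of the $(n,n^c)$-game has $\log|T|=\Theta(r\log n/n)$.
\end{corollary}
\begin{proof}
Such a teacher also survives $r$ rounds of the proper game, so
Theorem~\ref{thmMain} bounds $\log|T|$ from below. For the converse, apply
Proposition~\ref{propPoly} with $\kappa=\lceil Cr/n^2\rceil$, for which
$\log\kappa=\Theta(\log n)$.
\end{proof}

\subsection{Mealy Machines}

For Mealy machines, two game types are distinguished in~\cite{Wissmann26}. In
Version~1, a membership query reveals the last output, and a counterexample is
an input word whose last output is wrong. In Version~2, both kinds of answer
include the entire output word. The choice does not affect the trade-off.

\begin{corollary}\label{corMealy}
Theorem~\ref{thmMain} also holds if concepts and hypotheses are Mealy machines
with at most $n$ states and outputs in $\{0,1\}$, both in Version~1 and in
Version~2.
\end{corollary}
\begin{proof}
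Identify a machine with the set of non-empty words whose last output is $1$. The
least number of states for such a set is its number of Nerode classes with
respect to non-empty suffixes, and at most $(2n)^{kn}$ such sets are concepts.
So the proof of the upper bound applies, with non-empty $z_v$. In Version~2, the
learner keeps only one fact per answer: the last output of a membership query,
or a prefix of the counterexample on which the hypothesis errs. Likewise,
$f_s(w)$ is the last output returned for $w$ in state $s$.

For the lower bound, a DFA becomes a Mealy machine by emitting $1$ on entering
an accepting state. The suffixes in Lemma~\ref{lemDefined} are non-empty, so
Proposition~\ref{propForget} carries over to Version~1. For
Proposition~\ref{propStateless}, use the construction for $n+1$. As the
accepting state now merges with the sink, $\{w\}$ needs $n+1$ states and each
$L_{ij}$ at most $n$.

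In Version~2, both teachers report the values of their current language on all
non-empty prefixes of the word. The well-formed words form a prefix-free set, so
the forgetful teacher has to perform (U1) and (U2) for at most one prefix. The
union of the $L_{ij}$ is prefix-free too: a member that starts with $a^\alpha b$
ends with its first factor $b^\beta a$, and any other member ends with its first
factor $ba$. So an answer of the stateless teacher still refutes at most one
$L_{ij}$.
\end{proof}

Both teachers return counterexamples of length $O(n)$, so \eqref{eqLsharp} is
$O(kn^2)$ against them. With enough states they match it up to a constant
factor, against all proper learners. The corollary also says what this costs.
For fixed $\gamma>0$ and $k\ge3/\gamma$, every teacher that survives
$\gamma kn^2$ rounds has $\Omega(kn\log n)$ bits of state, the order of an entire
transition table.

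\subsection{Probabilistic Teachers}

The outlook of~\cite{Wissmann26} suggests teachers for the distribution monad.
Let the initial state, the answers, and the successor states be random, and let
the learner know the teacher's program but not its current state. The upper
bound persists:

\begin{proposition}\label{propRandom}
Let $n\ge2$ and $B=\lceil n^2+3n+2n\log t/\log(2n)\rceil$. For every
probabilistic teacher with $t$ states there is a randomized proper learner such
that, for all $j\in\N$, the probability that a concept is still possible after
$(2j+1)B$ rounds is at most $\exp(-j)$.
\end{proposition}
\begin{proof}
Let $f_s(w)$ be a most probable answer of state $s$ to the membership query $w$,
and run the learner of Lemma~\ref{lemCandidates} for $F=\{f_s\mid s\in T\}$. It
does not use the current state. If a concept is still possible afterwards, we
have a list of at most $B$ facts such that every $f_s$ violates one of them.
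From now on, query the word of a uniformly random fact on this list. Whatever
the state, the answer contradicts this fact with probability at least $1/(2B)$.
The claim follows from $(1-1/(2B))^{2jB}\le\exp(-j)$.
\end{proof}

\section{Related Work}

The closest work is that of Wi{\ss}mann~\cite{Wissmann26}, from which we take
teachers with explicit states, the notion of a concept being still possible, and
the observation on stateless teachers. Lower bounds for automata learning with
both kinds of queries were proved by Balc\'azar et al.~\cite{BDGW97} and by
Kruger, Garhewal, and Vaandrager~\cite{KGV23}. Their adversaries are not limited
in memory. We know of no earlier bounds that relate the number of rounds to the
number of the teacher's states beyond the stateless case in~\cite{Wissmann26}.

Our learners combine classical tools. Majority hypotheses come from the halving
algorithm~\cite{Angluin88,Littlestone88}. Replacing an illegal majority
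hypothesis by a certificate of its illegality is due to Hellerstein et
al.~\cite{HPRW96} and Heged\H{u}s~\cite{Hegedus95}, and the greedy order that
saves a logarithm to Moshkov~\cite{Moshkov83} and Heged\H{u}s. Chase and
Freitag~\cite{ChaseFreitag20} apply certificates to DFAs, using $n(n+1)$ words
from the Myhill--Nerode theorem. Applied to the $t$ languages of a teacher,
these tools charge $O(n^2/\log n)$ rounds per bit. Lemma~\ref{lemCandidates}
saves a factor of $n$ by keeping a basis of apart words, as in
\lsharp~\cite{VGRW22}, across phases.

On the teacher's side, Proposition~\ref{propStateless} instantiates Angluin's
sunflower argument~\cite{Angluin88}, and refuting every small hypothesis by an
uninformative counterexample is the idea behind her approximate
fingerprints~\cite{Angluin90}. The task of naming something that an opponent has
not yet named, using little space, appears in mirror games~\cite{GargS19} and in
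the missing item problem for streams. Our keys follow Stoeckl's deterministic
algorithm for the latter~\cite{Stoeckl23}, which commits to an unseen item one
coordinate at a time. In our setting, every coordinate costs states of the
hidden automaton, and each must pay for itself with $\Omega(\kappa n)$ rounds per
state.

\section{Conclusions and Future Work}

The value of memory to an adversarial teacher depends on the hypotheses that it
has to refute. Against arbitrary hypotheses, one bit buys one round, just as in
number guessing. Against proper hypotheses over alphabets of polynomial size,
quadratically many rounds need no memory, and each further bit buys
$\Theta(n/\log n)$ rounds, up to the order of the \lsharp{} bound.

Two cases are not settled by our results:
\begin{itemize}
\item \textbf{Very large alphabets:} If $k$ is superpolynomial in $n$, the two
  sides of Theorem~\ref{thmMain} can differ by a factor of order
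  $\log k/\log n$.
\item \textbf{Short games with large hypotheses:} Corollary~\ref{corPoly} starts
  at $n^{2+\varepsilon}$ rounds. We do not know how long a stateless teacher can
  survive in the $(n,n^c)$-game for $c\ge2$.
\end{itemize}
Finally, the teachers above are explicit finite-state machines with short
invariants, which makes them natural candidates for verification in the Agda
library of~\cite{Wissmann26}.

\end{document}
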